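# Safe RL for Linear MDPs in Arbitrary Feature Spaces: The Hausdorff Dimension of the Hard Safety Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing square-root regret guarantees for linear MDPs with zero constraint violation rely on line segments in the feature space, along which the agent approaches the constraint boundary. We drop this requirement, fix the environment, and ask how many safety thresholds are hard. Our only geometric assumption is that the actions known in advance to be safe span the others. We give an algorithm that is safe with high probability and whose regret over $K$ episodes is $\tilde{\mathcal O}(\sqrt K)$ at Lebesgue-almost every threshold, once $K$ is large. More generally, the thresholds whose optimal regret exponent is at least $\alpha\in(\frac12,1]$ have Hausdorff dimension at most $2(1-\alpha)$. One four-dimensional bandit attains this dimension for every $\alpha$. Its optimal exponent at threshold $\tau$ is exactly $1-1/\omega(\tau)$, where $\omega$ is the one-sided irrationality exponent. How large $K$ must be depends unavoidably on the environment: for fixed $K$, even given a safe ball, the worst-case regret at a typical threshold is $\tilde\Theta(K^{2/3})$.

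## 1 Introduction

In safe Reinforcement Learning (RL) with instantaneous hard constraints, every action must have cost at most a threshold $\tau$, although the cost function is unknown. The agent must therefore certify an action before trying it, using data from actions it certified earlier.

Amani et al. (2021) studied this problem in linear MDPs with star-convex feature sets, where any action can be shrunk toward a known safe one. Roknilamouki et al. (2025) repaired that analysis and extended it to their Local Point Assumption. This requires a ball around the safe action and a radial segment through each safe action near the constraint boundary. Under either assumption they prove $\tilde{\mathcal O}(\sqrt K)$ regret.

Without segments, regret can be linear, since an isolated optimal action of cost exactly $\tau$ can never be certified. This obstruction is a coincidence between the features and the threshold, and it disappears if $\tau$ moves slightly. The segment condition, in contrast, can fail at all thresholds at once. We therefore ask:

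> *For a fixed linear MDP with arbitrary feature geometry, how large is the set of thresholds at which safe learning is slower than $\sqrt K$?*

Our **first contribution** shows that this set is small. Regret $\tilde{\mathcal O}(\sqrt K)$ is attainable outside a Lebesgue-null set of thresholds. Regret $\tilde{\mathcal O}(K^\alpha)$ is attainable outside a set of $2(1-\alpha)$-dimensional Hausdorff measure zero (Theorem 5.1). The state space may be infinite and the feature sets totally disconnected.

The optimal value is monotone in $\tau$, hence differentiable almost everywhere. Combined with pure exploration, this fact yields only $K^{2/3}$. To reach $\sqrt K$, nearly optimal policies must supply the data that certifies better ones, and optimal policies at nearby thresholds may use unrelated features. We show by a determinant argument that, as the threshold rises, the optimal policy only rarely uses a direction that its nearly optimal predecessors fail to cover.

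Our **second contribution** shows that the dimension $2(1-\alpha)$ is exact. We construct a bandit and compute its optimal regret exponent at every threshold in an interval (Theorem 5.3). The exponent is $1$ at $\tau=1/3$ and $1/2$ at $\tau=\sqrt2-1$.

Our **third contribution** concerns a fixed number of episodes (Theorem 5.4). For bandits, $\sqrt K$ regret at most thresholds holds with explicit constants. For MDPs, the best uniform rate is $K^{2/3}$.

**Other related works.** Appendix A discusses the literature and credits the techniques we borrow.

## 2 Problem formulation

We consider an episodic constrained MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,c)$ with a fixed initial state $s_1$. After each action the agent sees the next state, a noisy reward $\hat r$ and a noisy cost $\hat c$. The noises are conditionally centered and $1$-sub-Gaussian. In our examples they are independent standard Gaussians.

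**Assumption 2.1 (Linear MDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
$$\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h\rangle,\quad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1],\quad c_h(s,a)=\langle\phi(s,a),\gamma_h\rangle .$$
The unknown parameters satisfy $\|\theta_h\|,\|\gamma_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$. The space $\mathcal S$ is standard Borel, $\mathcal A$ is compact metric, and $\phi$ is measurable in $s$ and continuous in $a$.

The last sentence provides measurable maximizers for all maximizations over actions below (Aliprantis & Border, 2006, Theorem 18.19).

**Assumption 2.2 (Initial safe action).** A measurable choice $s\mapsto a_s^0$ with $c_h(s,a_s^0)=0$ for all $h$ is known.

Put $x(s,a)=\phi(s,a)-\phi(s,a^0_s)$. Then $\|x\|\le2$ and $c_h=\langle x,\gamma_h\rangle$. Costs may be negative.

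**Safe policy.** A policy is safe at threshold $t\ge0$ if all its actions have cost at most $t$. Let $V^*(t)\in[0,H]$ be the best value of such a policy from $s_1$, and fix a deterministic Markov policy $\pi_t$ attaining it. We need no regularity of $t\mapsto\pi_t$.

**Performance metric.** The agent knows $\tau>0$ and $K$, and plays policies $\pi^1,\dots,\pi^K$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(\tau)-V_1^{\pi^k}(s_1)\big).$$
A learner is *admissible* if its probability of any violation is at most $1/K$ under every cost parameter allowed by Assumptions 2.1 and 2.2. For a given MDP, let $R^*_K(\tau)$ be the infimum of the expected regret over admissible learners. The *optimal regret exponent* is
$$\alpha^*(\tau)=\limsup_{K\to\infty}\frac{\log\max\{1,R_K^*(\tau)\}}{\log K}.$$

**Notations.** We write $x_h=x(s_h,a_h)$ and $\mathcal X_s=\{x(s,a):a\in\mathcal A\}$. The support of the law of $x_h$ under $\pi_t$ is $X_h^t$. For a seminorm $w$, put $w(X)=\sup_{x\in X}w(x)$. The symbols $\mathcal H^b$ and $\dim$ denote Hausdorff measure and dimension. The notation $\tilde{\mathcal O}$ hides absolute constants and polylogarithmic factors in the displayed parameters and $1/\delta$.

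## 3 Arbitrary Feature Spaces

By Cauchy–Schwarz, an action with $\sqrt d\,\|x\|\le\tau$ is known to be safe before any data arrive. We ask only that such actions span the rest.

**Assumption 3.1 (Local spanning).** There is $\tau_0>0$ such that, for every $s$, the set $\{x\in\mathcal X_s:\sqrt d\,\|x\|\le\tau_0\}$ has the same linear span as $\mathcal X_s$.

For explicit bounds at fixed $K$ we use a quantitative special case, in which $\tau_0=\epsilon\sqrt d$.

**Assumption 3.2 (Safe ball).** There are a subspace $\mathcal L$ and $\epsilon>0$ such that $\{x\in\mathcal L:\|x\|\le\epsilon\}\subset\mathcal X_s\subset\mathcal L$ for all $s$.

**Comparison.** Star-convexity and the Local Point Assumption each imply Assumption 3.1 for every $\tau_0>0$. Assumption 3.2 corresponds to the ball half of the Local Point Assumption, without the segment half. Assumption 3.1 also admits finite feature sets.

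## 4 Our Approach

Algorithm 1 is safe least-squares value iteration with rounded parameters and a quadratic safety bonus. It has no pure exploration phase. Like its predecessors, it needs an oracle for maximizing over the estimated safe set.

Its inputs include a bonus weight $B>0$ and a bonus cap $\ell\ge1$. Set
$$M=H(1+\ell),\quad L=\log(2dKH\ell/\delta),\quad\beta_1=c_\beta dM\sqrt L,\quad\beta_2=c_\beta\sqrt{dL},$$
where $c_\beta$ is a large absolute constant. The operation $\mathrm{Round}(\hat z,\Lambda,\beta)$ returns the pair obtained from $(\hat z,\,2\beta\Lambda^{-1/2})$ by rounding every entry to the nearest multiple of $\xi=1/(3d\sqrt K)$. Superscript $i$ marks data from episode $i$.

**Algorithm 1 (Rounded Safe LSVI).** In each episode $k$, set $V^k_{H+1}=0$, execute lines 1–5 for $h=H,\dots,1$, and then play $\pi^k$.

1. Set $\Lambda_h^{k,\gamma}=I+\sum_{i<k}x_h^i(x_h^i)^\top$, $\ \hat\gamma=(\Lambda_h^{k,\gamma})^{-1}\sum_{i<k}x_h^i\hat c_h^i$ and $(\bar\gamma,\bar A')=\mathrm{Round}(\hat\gamma,\Lambda_h^{k,\gamma},\beta_2)$.
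2. Set $\Lambda_h^{k,Q}=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top$, $\ \hat v=(\Lambda_h^{k,Q})^{-1}\sum_{i<k}\phi_h^i\big(\hat r_h^i+V^k_{h+1}(s^i_{h+1})\big)$ and $(\bar v,\bar A)=\mathrm{Round}(\hat v,\Lambda_h^{k,Q},\beta_1)$.
3. With $x=x(s,a)$, set $\mathcal A_h^k(s)=\{a:\langle\bar\gamma,x\rangle+\|\bar A'x\|\le\tau\ \text{ or }\ \sqrt d\,\|x\|\le\tau\}$.
4. Set $w_h^k(x)=2\|\bar A'x\|$, $\ g_h^k=\min\{\ell,Bw_h^k(x)^2\}$ and $Q_h^k=\langle\bar v,\phi\rangle+\|\bar A\phi\|+g_h^k$.
5. Let $\pi^k_h(s)$ maximize $Q_h^k(s,\cdot)$ over $\mathcal A_h^k(s)$. Let $V_h^k(s)$ be the maximum, clipped to $[0,M]$.

**Role of rounding.** Roknilamouki et al. show that, without star-convexity, the value class can have covering number at least $|\mathcal S|$. Rounding avoids this obstacle. With high probability the value functions we compute lie in a fixed finite set, so they never need to be approximated.

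**Bonus design.** The term $g_h^k$ rewards certified actions whose cost is still uncertain. Its total over all episodes is $\tilde{\mathcal O}(Bd^2H)$, so $B$ acts as a regret budget for certification.

## 5 Analysis

### 5.1 Hard Thresholds Are Rare

**Theorem 5.1 (Regret in arbitrary feature spaces).** Fix an MDP satisfying Assumptions 2.1, 2.2 and 3.1, and fix $\alpha\in[\frac12,1)$. There is a set $E_\alpha\subset\mathbb R$ with $\mathcal H^{2(1-\alpha)}(E_\alpha)=0$ and the following property. For every $\tau\in(\tau_0,\infty)\setminus E_\alpha$ there is $K_0$ such that, for all $K\ge K_0$ and $\delta\in(0,1)$, Algorithm 1 with $B=K^\alpha\log^4K$ and $\ell=\log K$ has, with probability at least $1-\delta$, no violation and
$$\mathrm{Regret}(K)\le\tilde{\mathcal O}\big(\sqrt{d^3H^4K}+d^2HK^\alpha\big).$$
In particular, $\alpha=\frac12$ gives square-root regret at Lebesgue-almost every $\tau>\tau_0$.

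The safety guarantee alone holds for every $\tau>0$, without waiting for $K_0$ (Lemma 6.1).

**Corollary 5.2.** Under the same assumptions, for every $\alpha\in(\frac12,1]$,
$$\dim\{\tau>\tau_0:\alpha^*(\tau)\ge\alpha\}\le2(1-\alpha).$$

*Proof.* With $\delta=1/K$ the algorithm is admissible, and its failure event adds at most $H$ to the expected regret. So the set lies in $E_{\alpha'}$ for every $\alpha'\in[\frac12,\alpha)$. ∎

**Comparison with Roknilamouki et al. (2025).** Their bounds are explicit at each $K$, for the thresholds at which their geometric assumptions hold. Theorem 5.1 removes the segment conditions. In exchange it excludes a null set of thresholds and lets $K_0$ depend on the MDP and on $\tau$. The next two theorems show that both concessions are necessary.

### 5.2 The Dimension Bound Is Exact

Let $\omega(\tau)$ be the supremum of all $v$ such that $0\le\tau-m/q<q^{-v}$ for infinitely many pairs $(m,q)\in\mathbb Z\times\mathbb N$. Rationals have $\omega=\infty$. Continued fractions give $\omega\ge2$ for irrationals.

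**Theorem 5.3 (Sharpness).** There is a one-state MDP with $H=1$ and $d=4$, satisfying Assumption 3.2 with $\epsilon=\frac18$, such that
$$\alpha^*(\tau)=1-\frac1{\omega(\tau)}\qquad\text{for all }\tau\in(\tfrac14,\tfrac12).$$
Consequently, $\dim\{\tau\in(\frac14,\frac12):\alpha^*(\tau)\ge\alpha\}=2(1-\alpha)$ for all $\alpha\in[\frac12,1]$.

### 5.3 A Fixed Number of Episodes

For $\kappa\in(0,1]$, let $G_\kappa$ be the set of $t>\tau_0$ such that
$$\mathbb E^{\pi_t}[w(x_h)^2]\ge\kappa\,w(X_h^t)^2\quad\text{for all stages $h$ and all seminorms }w.\tag{1}$$
Thus $\kappa$ is small when the optimal policy uses some direction only rarely. If $H=1$, then $x_1$ is deterministic and every $t>\tau_0$ lies in $G_1$.

**Theorem 5.4 (Uniform rates).** Let $K\ge4$ and $p\in(0,1)$. Parts (a) and (b) use Assumptions 2.1, 2.2 and 3.2. Each holds with probability at least $1-\delta$, for every $\tau>\epsilon\sqrt d$ outside a set of Lebesgue measure at most $p$.

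(a) Tuned using only $d,H,K,\epsilon,p$, Algorithm 1 has regret
$$\tilde{\mathcal O}\Big(\sqrt{d^3H^6K}+d^{2/3}H^{4/3}\big(\tfrac K{\epsilon p}\big)^{2/3}\Big).$$

(b) Tuned using $\kappa$ as well, and provided $\tau\in G_\kappa$, it has regret
$$\tilde{\mathcal O}\Big(\frac{d^3H^3\sqrt K}{\kappa p}+\frac{d^4H^4}{\epsilon^2p^2}\Big).$$

(c) There is an MDP with $d=4$, $H=2$ and $\lceil K^{1/3}\rceil$ states, satisfying Assumption 3.2 with $\epsilon=\frac18$, such that $R_K^*(\tau)\ge K^{2/3}/32-2$ for **every** $\tau\in(\frac14,\frac12)$.

## 6 Outline of the Proof

We derive Theorem 5.1 from four lemmas, proved in Appendices B and C.

**Step 1: Reduction to a deterministic quantity.** A *width* is a tuple $w=(w_1,\dots,w_H)$ of seminorms on $\mathbb R^d$. An action is *$w$-certified* at stage $h$ if $c_h+w_h(x)\le\tau$ or $\sqrt d\,\|x\|\le\tau$. A policy is $w$-certified if, from $s_1$, it almost surely plays only such actions. Define
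$$J_w(\pi)=V_1^\pi(s_1)+\mathbb E^\pi\sum_{h=1}^H\min\{\ell,Bw_h(x_h)^2\},$$
$$D(\tau)=\sup_w\Big[V^*(\tau)-\sup_{\pi\ w\text{-certified}}J_w(\pi)\Big]_+ .$$
The *deficit* $D(\tau)$ measures how far the bonus can fall short of restoring optimism.

**Lemma 6.1 (Safety and regret).** Under Assumptions 2.1 and 2.2, let $\tau>0$ and $K\ge2$. With probability at least $1-\delta$, Algorithm 1 commits no violation and
$$\mathrm{Regret}(K)\le KD(\tau)+C\big(\ell L\sqrt{d^3H^4K}+Bd^2HL^2\big),$$
where $C$ is an absolute constant.

**Step 2: Large widths.** For $t>\tau_0$, let $W_h(t)$ be the smallest subspace that almost surely contains $\mathcal X_{s_h}$ under each $\pi_{t'}$ with $t'\in(\tau_0,t]$. It exists because the qualifying subspaces are closed under finite intersections. Call $w$ *$\eta$-small* if $w_h(x)\le\eta\|x\|$ for all $h$ and all $x\in W_h(\tau)$.

**Lemma 6.2 (Large widths earn a large bonus).** Under Assumption 3.1, for all but finitely many $\tau>\tau_0$ there are $\kappa_0,\eta_0>0$, independent of $B$ and $\ell$, with the following property. If $0<\eta\le\eta_0$ and $w$ is not $\eta$-small, some $w$-certified policy has $J_w\ge\kappa_0\min\{\ell,B\eta^2\}$.

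**Step 3: Counting records along the threshold axis.** Fix $\kappa\in(0,1]$ and positive numbers $(\Delta_j)_{j\ge1}$. At level $j$, put $\eta=2^{-j}$ and partition the thresholds in two ways.

- The *cells* are the intervals $[m\eta,(m+1)\eta)$ with $m\in\mathbb Z$.
- The *blocks* are the level sets of $t\mapsto\lfloor V^*(t)/\Delta_j\rfloor$ on $(\tau_0,\infty)$. They are intervals, because $V^*$ is nondecreasing.

Call $t\in G_\kappa$ a *record* if there are a stage $h$ and a seminorm $w\le\|\cdot\|$ such that
$$w(X_h^t)>\eta\qquad\text{and}\qquad w(X_h^{t'})\le\frac{\eta}{2d}$$
for every $t'\in G_\kappa$ lying in the block of $t$ and in a cell strictly to the left of the cell of $t$.

A cell is *critical* if it contains a record or the left endpoint of a block. Let $F_j$ be the set of points within distance $2\eta$ of a critical cell. This set does not depend on the learner's data.

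**Lemma 6.3 (Records are rare).** The set $F_j$ is covered by at most
$$N_j=(H/\Delta_j+1)\,jZ_0,\qquad Z_0=2Hd\log_2(8d),$$
intervals of length $5\cdot2^{-j}$.

**Lemma 6.4 (Optimism away from records).** Suppose $\kappa\ell\ge H$, $j_0\ge1$ and $\tau\in G_\kappa\setminus\bigcup_{j\ge j_0}F_j$. For every $2^{-j_0}$-small width $w$, some $w$-certified policy $\pi$ satisfies
$$V^*(\tau)-J_w(\pi)\le\sup_{j\ge j_0}\Big[\Delta_j-\frac{\kappa B\,4^{-j}}{4d^2}\Big]_+ .$$

**Step 4: Final assembly (proof of Theorem 5.1).** Put $b=2(1-\alpha)$ and $\Delta_j=j^32^{-bj}$. Then
$$\sum_jN_j(5\cdot2^{-j})^b\le5Z_0\sum_j\big(Hj^{-2}+j2^{-bj}\big)<\infty .$$
Every tail of this family of intervals covers $\limsup_jF_j$, so that set is $\mathcal H^b$-null. Let $E_\alpha$ be the union of these sets over $\kappa=1,\frac12,\frac13,\dots$, together with the finitely many exceptions in Lemma 6.2.

Every $\tau>\tau_0$ lies in some $G_\kappa$. To see this, let $\Sigma=\mathbb E^{\pi_\tau}[x_hx_h^\top]$. If $\Sigma=0$, condition (1) is trivial at stage $h$. Otherwise let $\lambda$ be its least positive eigenvalue and $P$ the projection onto its range, which contains $X_h^\tau$. For $y\in X^\tau_h$, Hahn–Banach gives $u$ with $|\langle u,\cdot\rangle|\le w$ and $\langle u,y\rangle=w(y)$. Hence
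$$\mathbb E^{\pi_\tau}[w(x_h)^2]\ge u^\top\Sigma u\ge\lambda\|Pu\|^2\ge\lambda\,w(y)^2/4 .$$

Now fix $\tau\in(\tau_0,\infty)\setminus E_\alpha$, and choose $\kappa$ from the list above with $\tau\in G_\kappa$. Choose $j_0\ge1$ such that $2^{-j_0}\le\eta_0$ and $\tau\notin F_j$ for all $j\ge j_0$. For all large $K$:

- We have $\kappa\ell\ge H$ and $\kappa_0\min\{\ell,B4^{-j_0}\}\ge H$.
- If $2^j\le\sqrt K$, then $\Delta_j4^j=j^32^{2\alpha j}\le K^\alpha(\log_2K)^3\le\kappa B/(4d^2)$.
- If $2^j>\sqrt K$, then $\Delta_j\le K^{\alpha-1}(\log_2K)^3\le B/K$, since $y^32^{-by}$ is eventually decreasing.

By Lemma 6.2, widths that are not $2^{-j_0}$-small contribute no deficit. By Lemma 6.4, the others contribute at most $B/K$. So $KD(\tau)\le B$, and Lemma 6.1 completes the proof. ∎

## 7 Conclusion

Under a local spanning condition, irregular feature geometry obstructs square-root regret only on a null set of thresholds. The largest possible dimension of the set with exponent at least $\alpha$ is $2(1-\alpha)$.

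Two questions remain open. Algorithm 1 takes $\alpha$ as an input, and we do not know whether one algorithm attains the dimension bound for all $\alpha$ at once. We also do not know the optimal dependence on $d$ and $H$.

---

Appendix A covers related work. Appendix B proves the geometric lemmas, and Appendix C proves Lemma 6.1. Appendices D and E prove Theorems 5.3 and 5.4.

## A Related Works

**RL with instantaneous constraints.** The closest work is Roknilamouki et al. (2025), which builds on Amani et al. (2021) and Jin et al. (2020). Shi et al. (2023) treat star-convex linear mixture models. Wei et al. (2024) and Zuo et al. (2026) permit violations. Rounding the parameters of value iteration was used for misspecified linear MDPs by Vial et al. (2022).

**Safe bandits and online learning.** Amani et al. (2019) obtain $\sqrt K$ regret given a known safety gap, and $K^{2/3}$ otherwise. Pacchiano et al. (2021) and Hutchinson et al. (2024) obtain $\sqrt K$ by mixing or scaling toward a safe action. Hutchinson et al. (2023) obtain $K^{2/3}$ for a class of non-convex safety sets.

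Sridharan & Yoo (2024) bound regret through a trade-off between loss and confidence width, in the spirit of Foster et al. (2021). Our deficit is a quantity of that kind, and Lemma 6.1 uses standard methods. What is new, to our knowledge, is the bound on the deficit as a function of the threshold and the resulting dimension formula.

**Generic constraints and other tools.** Regularity at typical constraint levels is classical for smooth and semi-algebraic programs (Spingarn & Rockafellar, 1979; Bolte et al., 2017). Our records form an eluder-type sequence (Russo & Van Roy, 2013) indexed by the threshold. We count them with the basis exchange of Awerbuch & Kleinberg (2004). The link between jumps at rationals and Diophantine approximation is familiar from multifractal analysis (Jaffard, 1997). Saligrama (2026) develops the stopped change of measure used in Appendix E for general safe control.

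## B Proofs of Lemmas 6.2–6.4

We use the elementary inequality
$$\min\{\ell,BY^2\}\ge(Y/\rho)^2\min\{\ell,B\rho^2\}\qquad(0\le Y\le\rho,\ \rho>0).\tag{2}$$

### B.1 Proof of Lemma 6.2

The subspaces $W_h(t)$ increase with $t$, and their dimensions take finitely many values. So for all but finitely many $\tau>\tau_0$ there is $\tau'\in(\tau_0,\tau)$ with $W_h(\tau')=W_h(\tau)=:W_h$ for all $h$. Put $\eta_0=(\tau-\tau')/2$.

An *$h$-probe* is a policy that follows some $\pi_t$ with $t\in(\tau_0,\tau']$ before stage $h$, and from stage $h$ on plays only actions with $\sqrt d\,\|x\|\le\tau_0$. Under an $h$-probe, $x_i\in W_i$ almost surely for all $i\le h$. Define the seminorm
$$n_h(u)=\sup_{h\text{-probes }\sigma}\big(\mathbb E^\sigma\langle u,x_h\rangle^2\big)^{1/2}.$$

We claim that $n_h$ is a norm on $W_h$. Suppose $u\in W_h$ and $n_h(u)=0$. Consider the probes that maximize $|\langle u,x\rangle|$ over the permitted actions at stage $h$. They show that, under each $\pi_t$ with $t\in(\tau_0,\tau']$, all permitted actions at $s_h$ are almost surely orthogonal to $u$. Assumption 3.1 then gives $\mathcal X_{s_h}\subset u^\perp$ almost surely. By minimality $W_h\subset u^\perp$, so $u=0$.

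By equivalence of norms, there is $\kappa_0>0$ with $n_h(u)^2>4\kappa_0\|u\|^2$ for all $h$ and all nonzero $u\in W_h$.

Suppose $w$ is not $\eta$-small, and let $h$ be the first stage at which smallness fails. Every $h$-probe is certified, because before stage $h$ its cost plus width is at most $\tau'+2\eta\le\tau$.

Apply Hahn–Banach within $W_h$ and scale the resulting functional down. This gives $u\in W_h$ with $\|u\|=\eta$ and $|\langle u,x\rangle|\le w_h(x)$ on $W_h$. Put $Y=|\langle u,x_h\rangle|\le2\eta$. Some $h$-probe has $\mathbb EY^2\ge4\kappa_0\eta^2$. By (2) with $\rho=2\eta$, its expected bonus is at least $\kappa_0\min\{\ell,B\eta^2\}$. Rewards are nonnegative, so the lemma follows. ∎

### B.2 Proof of Lemma 6.3

Fix a block and a stage $h$. Let $t_1<\dots<t_n$ be records in this block, witnessed at stage $h$ and lying in distinct cells. Choose witnessing seminorms $w^{(i)}\le\|\cdot\|$ and points $y_i\in X_h^{t_i}$ with $w^{(i)}(y_i)>\eta$. Then $w^{(i)}(y_l)\le\eta/(2d)$ for $l<i$.

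We maintain a basis $b_1,\dots,b_d$ of $\mathbb R^d$, starting from $b_m=\frac\eta{2d}e_m$. Before step $i$, each basis vector is an initial vector or some $y_l$ with $l<i$. Hence $w^{(i)}(b_m)\le\eta/(2d)$ for all $m$. Writing $y_i=\sum_m\lambda_mb_m$ gives
$$\eta<w^{(i)}(y_i)\le\frac\eta{2d}\sum_m|\lambda_m| .$$
So some $|\lambda_m|$ exceeds $2$. Replace that $b_m$ by $y_i$, which more than doubles the absolute determinant.

All basis vectors have norm at most $2$, so Hadamard's inequality gives $2^n(\eta/2d)^d\le2^d$. Thus $n\le d\log_2(4d/\eta)$.

There are at most $H/\Delta_j+1$ blocks. Each accounts for at most $1+Hd(j+\log_2(4d))\le jZ_0$ critical cells. Enlarging each cell by $2\eta$ on both sides gives the cover. ∎

### B.3 Proof of Lemma 6.4

We use only policies $\pi_t$ with $\tau_0<t\le\tau$, for which $X_h^t\subset W_h(\tau)$. Composing $w_h$ with the orthogonal projection onto $W_h(\tau)$ changes neither their certification nor their bonus. We may therefore assume $w_h\le2^{-j_0}\|\cdot\|$ on all of $\mathbb R^d$. Define
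$$\rho(t)=\max_hw_h(X_h^t)\le2^{1-j_0},\qquad U=\{t\in G_\kappa:\ t\le\tau,\ \rho(t)>\tau-t\}.$$
If $t\in G_\kappa\setminus U$ and $t\le\tau$, then $\pi_t$ is certified. In particular, if $U$ is empty we take $\pi_\tau$.

Otherwise put $\bar\eta=\tau-\inf U\le2^{1-j_0}$. Choose a level $j\ge j_0$ and a point $t\in U$ as follows.

- If $\bar\eta>0$, choose $j$ with $2^{-j}<\bar\eta\le2^{1-j}$. Take $t\in U$ so close to $\inf U$ that it lies in the same cell and $\tau-t>2^{-j}$.
- If $\bar\eta=0$, then $U=\{\tau\}$. Take $t=\tau$ and any $j\ge j_0$ with $2^{-j}<\rho(\tau)$.

Write $\eta=2^{-j}$. In both cases $\rho(t)>\eta$ and $\tau-t\le2\eta$, and no cell to the left of the cell of $t$ meets $U$.

Since $\tau\notin F_j$, no critical cell meets $[t,\tau]$. Hence $t$ and $\tau$ share a block, and $t$ is not a record. So there is $t'\in G_\kappa$ in that block, in a cell further left, with $\rho(t')>\eta/(2d)$.

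As $t'\notin U$, the policy $\pi_{t'}$ is certified. By (1) and (2),
$$J_w(\pi_{t'})\ge V^*(t')+\kappa\min\Big\{\ell,\frac{B\eta^2}{4d^2}\Big\}.$$
If the minimum equals $\ell$, the right side is at least $H\ge V^*(\tau)$. Otherwise the claim follows from $V^*(\tau)-V^*(t')\le\Delta_j$. ∎

## C Proof of Lemma 6.1

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). Let $y_i$ be predictable regressors with $\|y_i\|\le2$, and let the responses be $\langle y_i,z\rangle$ plus conditionally $R$-sub-Gaussian noise. Put $\Lambda_k=I+\sum_{i<k}y_iy_i^\top$, and let $\hat z_k$ be the ridge estimate. With probability at least $1-\delta'$, for all $k\le K$,
$$\|\hat z_k-z\|_{\Lambda_k}\le R\sqrt{d\log(5K)+2\log(1/\delta')}+\|z\|.\tag{3}$$
Moreover, deterministically,
$$\sum_{k\le K}\|y_k\|^2_{\Lambda_k^{-1}}\le8d\log(5K).\tag{4}$$

**Rounding.** Let $I\preceq\Lambda\preceq5KI$, $\beta\ge1$ and $(\bar z,\bar A)=\mathrm{Round}(\hat z,\Lambda,\beta)$. Each of the two rounding errors, applied to a vector $y$, has size at most
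$$d\xi\|y\|/2=\|y\|/(6\sqrt K)\le\tfrac12\beta\|y\|_{\Lambda^{-1}}.$$
So whenever $\|\hat z-z\|_\Lambda\le\beta$,
$$|\langle\bar z-z,y\rangle|\le\tfrac32\beta\|y\|_{\Lambda^{-1}}\le\|\bar Ay\|\le\tfrac52\beta\|y\|_{\Lambda^{-1}}.\tag{5}$$

**Safety.** By (3), with probability at least $1-\delta/3$ we have $\|\hat\gamma-\gamma_h\|_{\Lambda_h^{k,\gamma}}\le\beta_2$ for all $k,h$. Then (5) gives
$$c_h\le\langle\bar\gamma,x\rangle+\|\bar A'x\|\le c_h+w_h^k(x).$$
Thus $\mathcal A_h^k(s)$ contains only safe actions, and it contains every $w^k$-certified action.

**A finite value class.** Let $\mathcal V$ consist of the zero function and all functions produced by lines 3–5 from parameters $(\bar\gamma,\bar A',\bar v,\bar A)$ with entries in $\xi\mathbb Z\cap[-3\beta_1,3\beta_1]$. There are at most $4d^2$ entries, so
$$\log|\mathcal V|\le4d^2\log(20d\sqrt K\beta_1).$$

For fixed $V\in\mathcal V$, the response $\hat r+V(s')$ has conditional mean $\langle\phi,v_{h,V}\rangle$, where $v_{h,V}=\theta_h+\int V\,d\mu_h$. We have $\|v_{h,V}\|\le\sqrt d(1+M)$, and the noise is $(1+M)$-sub-Gaussian.

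Apply (3) with $\delta'=\delta/(3H|\mathcal V|)$. With probability at least $1-\delta/3$, for all $k$, $h$ and $V\in\mathcal V$, the estimation error in the $\Lambda_h^{k,Q}$-norm is at most $C'dM\sqrt{L+\log c_\beta}$, with $C'$ absolute. This is at most $\beta_1$ when $c_\beta$ is large.

On these two events, backward induction gives $V_h^k\in\mathcal V$. Indeed, if $V_{h+1}^k\in\mathcal V$, then $\|\hat v\|\le\sqrt d(1+M)+\beta_1\le2\beta_1$. Likewise $\|\hat\gamma\|\le2\beta_1$, and the unrounded matrices have entries of size at most $2\beta_1$. So all rounded entries lie in $[-3\beta_1,3\beta_1]$.

Applying (5) now gives, at every $(s,a)$,
$$0\le Q_h^k-\big(r_h+g_h^k+\mathbb P_hV_{h+1}^k\big)\le5\beta_1\|\phi\|_{(\Lambda_h^{k,Q})^{-1}}.\tag{6}$$

**Optimism.** Let $\pi$ be $w^k$-certified. Replace its uncertified actions by $a_s^0$, which leaves its law from $s_1$ unchanged. Its value functions for the rewards $r_h+g_h^k$ lie in $[0,M]$. By the left inequality in (6) and backward induction, they are bounded above by $V_h^k$. Hence $V_1^k(s_1)\ge J_{w^k}(\pi)$, and therefore $V_1^k(s_1)\ge V^*(\tau)-D(\tau)$.

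**Summation.** Put $e_h^k=(V_h^k-V_h^{\pi^k})(s_h^k)$. Since $Q^k_h\ge0$, clipping can only lower the value. The right inequality in (6) gives
$$e_h^k\le e_{h+1}^k+\zeta_h^k+5\beta_1\|\phi_h^k\|_{(\Lambda_h^{k,Q})^{-1}}+25B\beta_2^2\|x_h^k\|^2_{(\Lambda_h^{k,\gamma})^{-1}} .$$
Here $\zeta_h^k=\mathbb P_h(V^k_{h+1}-V^{\pi^k}_{h+1})(s_h^k,a_h^k)-e_{h+1}^k$ is a martingale difference bounded by $2M$. Use Azuma's inequality with failure probability $\delta/3$, together with Cauchy–Schwarz and (4):
$$\sum_ke_1^k\le2M\sqrt{2KH\log(3/\delta)}+5\beta_1H\sqrt{8dK\log(5K)}+200B\beta_2^2Hd\log(5K).$$
Finally, $\mathrm{Regret}(K)\le KD(\tau)+\sum_ke_1^k$. Substituting $M$, $\beta_1$ and $\beta_2$ proves the lemma. ∎

## D Proof of Theorem 5.3

We first note a quantitative form of Lemma 6.2.

**Lemma D.1.** Under Assumption 3.2, let $\tau\ge\epsilon\sqrt d$, $\ell\ge H$ and $\eta_B=\sqrt{H/B}/\epsilon$. In bounding $D(\tau)$, it suffices to consider widths with $w_h\le\eta_B\|\cdot\|$ on $\mathcal L$ for all $h$.

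*Proof.* Suppose $w_h(y)>\eta_B$ for a unit vector $y\in\mathcal L$. The policy that always plays $x=\epsilon y$ is certified. Its bonus at stage $h$ is at least $H\ge V^*(\tau)$. ∎

**Construction.** Identify an action with a point $z\in[-\frac12,\frac12]^3$, and put
$$\phi=(\tfrac12,z),\qquad\gamma=(0,1,0,0),\qquad\theta=(1,0,1,0).$$
The cost is $z_1$, the reward is $\frac12+z_2$, and the initial safe action is $z=0$. We identify $x=(0,z)$ with $z$. A next-state law $\nu$ that ignores the action is realized by $\mu=(2\nu,0,0,0)$. Assumptions 2.1 and 2.2 hold.

For $t\in[\frac14,\frac12]$, define
$$f(t)=\frac14+\sum_{m/q\in(1/4,\,t]}\frac{c_0}{(q\log q)^2},\qquad z(t)=(t,f(t),0).$$
The sum runs over reduced fractions and converges. Choose $c_0$ so that $f(\frac12)=\frac12$. The action set is the ball $\|z\|\le\frac18$ together with the closure of $\{z(t)\}$. Then $V^*(\tau)=\frac12+f(\tau)$ on $(\frac14,\frac12)$.

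**Lower bound.** Let $K\ge4$ and $\eta=1/(4\sqrt K)$. Suppose a reduced fraction $m/q\in(\frac14,\tau]$ satisfies $\tau-m/q<\eta$.

Under $\gamma'=(1+4\eta)\gamma$, every action with $z_1\ge m/q$ has cost at least $m/q+\eta>\tau$. So under $\gamma'$ an admissible learner ever plays such an action with probability at most $1/K$.

The KL divergence between the histories under $\gamma$ and $\gamma'$ is at most $K(2\eta)^2/2=\frac18$. By Pinsker's inequality, under $\gamma$ the learner avoids all these actions with probability at least $\frac34-\frac1K\ge\frac12$. On that event it loses at least the jump of $f$ at $m/q$ in each episode.

Regret is nonnegative on safe runs, and violating runs contribute at least $-1$ in expectation. Therefore
$$R_K^*(\tau)\ge\frac{c_0K}{2(q\log q)^2}-1 .$$

For rational $\tau$, take $m/q=\tau$ to get $\alpha^*(\tau)=1$. For irrational $\tau$ and $1<v<\omega(\tau)$, infinitely many reduced fractions satisfy $0<\tau-m/q<q^{-v}$. Taking $K=\lfloor q^{2v}/16\rfloor$ along them gives $\alpha^*(\tau)\ge1-1/v$.

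**Upper bound.** There is nothing to prove if $\omega(\tau)=\infty$. Otherwise let $v>\omega(\tau)$ and $\alpha=1-1/v>\frac12$. Constants below may depend on $\tau$ and $v$.

For small $\eta$, every fraction in $(\tau-\eta,\tau]$ satisfies $q^{-v}\le\tau-m/q<\eta$, so $q>\eta^{-1/v}$. Fractions with $2^i\le q<2^{i+1}$ are $4^{-i-1}$-separated, so at most $1+4^{i+1}\eta$ of them lie in this interval. Their jumps total $O\big((4^{-i}+\eta)/i^2\big)$. Summing over $i$ with $2^{i+1}>\eta^{-1/v}$ gives
$$\|z(\tau)-z(\tau-\eta)\|\le C\eta^{2/v}=C\eta^{2-2\alpha}.\tag{7}$$

Run Algorithm 1 with $\ell=1$ and $B=K^\alpha\log K$. By Lemma D.1 we may assume $w\le8B^{-1/2}\|\cdot\|$. Put $\rho=w(z(\tau))$ and $\eta=\max\{2\rho,K^{-1/2}\}$. Then $\eta\to0$ as $K\to\infty$, uniformly in $w$. By (7) and $\eta^{1-2\alpha}\le K^{\alpha-1/2}$, for large $K$,
$$|w(z(\tau-\eta))-\rho|\le8CK^{(\alpha-1)/2}\eta\le\eta/4 .$$

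The action $z(\tau-\eta)$ therefore has width at most $3\eta/4$ and is certified. Its reward gap is at most $\min\{1,C\eta^{2-2\alpha}\}\le\min\{1,CK^\alpha\eta^2\}$. For large $K$ there are two cases.

- If $\eta=K^{-1/2}$, the gap is at most $B/K$.
- If $\eta=2\rho$, the width is at least $\eta/4$. The bonus is then at least $\min\{1,B\eta^2/16\}$, which covers the gap.

Hence $D(\tau)\le B/K$, and Lemma 6.1 with $\delta=1/K$ gives $\alpha^*(\tau)\le1-1/v$. Letting $v\to\omega(\tau)$ in both bounds proves the formula.

**Dimension.** The Jarník–Besicovitch theorem (Jarník, 1929; Besicovitch, 1934) states that, for $v\in[2,\infty]$, the numbers in any open interval with irrationality exponent at least $v$ have dimension $2/v$.

Since $\omega$ is invariant under rational translations, the irrationality exponent of an irrational $\tau$ equals $\max\{\omega(\tau),\omega(\frac34-\tau)\}$. The reflection $\tau\mapsto\frac34-\tau$ preserves $(\frac14,\frac12)$ and preserves dimension. So $\{\omega\ge v\}$ has dimension $2/v$ in this interval. Take $v=1/(1-\alpha)$. ∎

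## E Proof of Theorem 5.4

**Part (a).** Take $\ell=H$, and extend $V^*$ by zero to negative thresholds. For the widths left by Lemma D.1, the policy $\pi_{\tau-2\eta_B}$ is certified whenever $\tau\ge2\eta_B$. Hence
$$D(\tau)\le V^*(\tau)-V^*(\tau-2\eta_B),$$
and this also holds trivially when $\tau<2\eta_B$. The right side is nonnegative and integrates over $\mathbb R$ to at most $2H\eta_B$. By Markov's inequality, $D(\tau)\le2H\eta_B/p$ outside a set of measure at most $p$. Apply Lemma 6.1 with $B=\big(K\sqrt H/(\epsilon pd^2)\big)^{2/3}$.

**Part (b).** Put $Z=20HZ_0/p$ and $\Delta_j=Zj^32^{-j}$. Let $j_0$ be the least positive integer with $20Z_0j_02^{-j_0}\le p/2$, so that $2^{j_0}=\tilde{\mathcal O}(dH/p)$. By Lemma 6.3, the measure of $\bigcup_{j\ge j_0}F_j$ is at most
$$5Z_0\sum_{j\ge j_0}\Big(\frac H{Zj^2}+j2^{-j}\Big)\le\frac{10HZ_0}Z+20Z_0j_02^{-j_0}\le p .$$

Take $\ell=H/\kappa$ and $B=\max\{H4^{j_0}/\epsilon^2,\ Z\sqrt K\}$. Then $\eta_B\le2^{-j_0}$, so Lemmas D.1 and 6.4 together cover all widths.

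For $2^j\le K$, maximizing a quadratic in $2^{-j}$ bounds the bracket in Lemma 6.4 by $d^2Z^2(\log_2K)^6/(\kappa B)$. For $2^j>K$, the bracket is at most $\Delta_j=O(Z(\log_2K)^3/K)$. Thus $KD(\tau)=\tilde{\mathcal O}(d^2Z\sqrt K/\kappa)$. Since $Z=\tilde{\mathcal O}(dH^2/p)$, Lemma 6.1 gives the claim.

**Part (c).** Put $n=\lceil K^{1/3}\rceil$, $\eta=1/(4n)$ and $t_l=\frac14+l\eta$. Stage 1 has zero reward and cost, and leads to a uniformly random state $l\in\{0,\dots,n-1\}$. Stage 2 uses $\phi$, $\gamma$ and $\theta$ from Appendix D. The actions at state $l$ are the ball $\|z\|\le\frac18$ and the two points
$$y_l=(t_l,\tfrac14,\tfrac12),\qquad y_l'=(t_{l+1},\tfrac12,0).$$

Fix $\tau\in(\frac14,\frac12)$, and let $i$ satisfy $t_i\le\tau<t_{i+1}$. The best safe action is $y'_l$ at states $l<i$, it is $y_i$ at state $i$, and it is $(0,\frac18,0)$ at states $l>i$.

Call a stage-2 action *ordinary* if it is safe and differs from $y_i$. Every ordinary action has reward gap at least $z_3^2$:

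- In the ball, the gap is at least $\frac18-\sqrt{1/64-z_3^2}\ge4z_3^2$.
- For $y_l$ with $l<i$, the gap is $\frac14=z_3^2$.
- For $y_l'$, we have $z_3=0$.

At state $i$, every ordinary action also has gap at least $\frac18$.

Let $T$ be the first episode with a non-ordinary stage-2 action, with $T=K+1$ if there is none. Let $\Gamma$ be the expected total gap in episodes $k<T$. As in Appendix D, an admissible learner has expected regret at least $\Gamma-1$.

Under the alternative stage-2 cost $\gamma'=(0,1,0,2\eta)$, every non-ordinary action is unsafe. Hence $\Pr_{\gamma'}(T\le K)\le1/K$. Stop the history when the stage-2 action of episode $T$ is chosen, before its feedback arrives. The KL divergence between the two stopped laws is
$$\mathbb E\sum_{k<T}\frac{(2\eta z_3^k)^2}{2}\le2\eta^2\Gamma=\frac{\Gamma}{8n^2}.$$

If $\Gamma\le n^2$, Pinsker's inequality gives $\Pr_\gamma(T\le K)\le\frac1K+\frac14\le\frac12$. The event $\{T\ge k\}$ is independent of the stage-2 state in episode $k$. So the expected number of stage-2 visits to state $i$ in episodes $k\le\min\{T,K\}$ is at least $K/(2n)$. All but at most one of these precede $T$, which gives $\Gamma\ge K/(16n)-\frac18$.

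In either case $\Gamma\ge\min\{n^2,\ K/(16n)-\frac18\}$. Since $K^{1/3}\le n\le2K^{1/3}$, the expected regret is at least $K^{2/3}/32-2$. ∎
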